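# Limits on the power of valid tests under proportional observation with intermittent missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

In randomized trials with longitudinal outcomes, the mixed model for repeated measures (MMRM) gains power from the early measurements of subjects who later drop out. Maruo et al. (2026) showed that, with monotone missingness, its estimator stays centered under the global null when observation probabilities are proportional between groups. They left nonmonotone missingness open. We determine how much power any test can have if it must keep its level under this condition for all missing-data patterns. Power is evaluated for two groups of $n$ subjects with normal outcomes, local alternatives with unrestricted early effects, and completely random skipped visits and dropout, the latter possible at every stage. For skipping probabilities of order $n^{-1/2}$, we obtain the exact maximin limiting power for any number of visits. Above explicit thresholds, it equals the power of MMRM after the affected visits have been deleted for every subject. When one visit is affected, the threshold is also necessary. With fixed skipping probabilities, every test more efficient than this reduced analysis has worst-case type I error tending to one. In the $n^{-1/2}$ regime, assuming proportionality for pairs of visits removes the loss.

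## 1 Introduction

Outcomes in longitudinal clinical trials go missing in two ways. Some participants leave permanently, and others miss a visit and then return. The first kind of missingness usually receives more attention, because intermittent gaps are less frequent and often leave the final outcome available.

The mixed model for repeated measures (MMRM) handles both kinds in one likelihood (Mallinckrodt et al., 2001). Apart from its justification when data are missing at random (MAR), its attraction is precision: early measurements partly replace the final outcomes lost to dropout. Galbraith and Marschner (2003) quantified this gain for monotone normal data. Wang and Du (2021) obtained a model-robust gain for arbitrary patterns when data are missing completely at random.

Maruo et al. (2026) gave a justification for testing with MMRM when data are missing not at random (MNAR). Their proportional observation condition lets the probability of attending each visit depend on all outcomes, provided that its ratio between groups does not. They proved that, under this condition and the global null hypothesis, the estimated treatment difference converges to zero. The proof requires monotone missingness. Their simulations with intermittent gaps gave test sizes near the nominal level, and they proposed the extension to general patterns as future work.

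A counterexample for MMRM would answer only part of this question, since a modified analysis might restore validity and keep the power. We therefore consider all tests that are valid under the proportional observation condition. We evaluate their power in the setting most favorable to MMRM, with normal outcomes and completely random missingness, for two groups of size $n$ and local alternatives.

We find the exact maximin power when visits are skipped with probabilities of order $n^{-1/2}$ (Theorem 1). Once those probabilities pass explicit thresholds, the affected visits contribute nothing, although they are recorded for almost everyone still in the trial (Theorem 2). If all early visits are affected, the best guaranteed power is that of a two-sample comparison of the observed final outcomes. We also give a stronger observation condition under which this loss disappears (Proposition 4).

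Our method draws on robust testing in shrinking neighborhoods (Rieder, 1978) and on the duality between least favorable pairs and bias–variance optimization (Donoho, 1994; Armstrong and Kolesár, 2021). Armstrong and Kolesár also found that optimal procedures discard moment conditions whose possible misspecification is large enough. Worst-case imputation follows Horowitz and Manski (2000), and Ma et al. (2024) give minimax bounds for estimation under MNAR contamination. In the neighborhood models among these works, the amount of misspecification is a separate parameter. Here the observation condition holds exactly, and the observable frequency of skipped visits determines the neighborhood.

## 2 Attainable power under a proportional observation condition

### 2.1 General setting and valid tests

Consider a control group ($G=1$) and a treatment group ($G=2$), each with $n$ independent subjects. Let $\mathbf Y=(Y_1,\ldots,Y_T)^\top$ be the outcome vector, and let $\mathcal R_t$ indicate that $Y_t$ is observed. A subject's *pattern* is the set of observed visits. The monotone patterns are $[k]=\{1,\ldots,k\}$, with $[0]=\emptyset$.

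Let $\mathcal N$ be the class of distributions under which $\mathbf Y$ has the same density in both groups and, for some constants $c_t>0$,

$$
\Pr(\mathcal R_t=1\mid \mathbf Y=y,G=2)=c_t\Pr(\mathcal R_t=1\mid \mathbf Y=y,G=1)\quad\text{for all }y,t. \tag{1}
$$

These are the global null hypothesis and the proportional observation condition of Maruo et al., with no restriction on patterns. By Bayes' rule, the distribution of $\mathbf Y$ given $\mathcal R_t=1$ is then common to the groups. A sequence of possibly randomized tests $\psi_n$ based on the observed data is *valid* if

$$
\limsup_{n\to\infty}\ \sup_{Q\in\mathcal N}\mathrm E_Q\psi_n\le\alpha ,\qquad 0<\alpha<1.
$$

Power is evaluated under distributions $P_{n,h}$, $h\in\mathbb R^T$. The outcomes are normal with positive-definite covariance $\Sigma$. Their mean is $-h/(2\sqrt n)$ in the control group and $h/(2\sqrt n)$ in the treatment group. A subject stays in the trial through visit $k$, and no longer, with probability $p_k$, $k=0,\ldots,T$. In addition, each visit $j$ in a set $J\subseteq[T-1]$ is skipped with probability $\eta_j$. The dropout time and the skips are independent of one another and of $(\mathbf Y,G)$.

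We assume throughout that

$$
p_1,\ldots,p_T>0,\qquad\text{and}\qquad p_0>0\ \text{ if }1\in J,
$$

and write $\bar p_t=p_t+\cdots+p_T$. Subjects without any observation are thus needed only when the first visit can be skipped.

Fix a final-visit effect $d>0$. The best power that a valid test can guarantee, whatever the effects at earlier visits, is

$$
\beta^*=\sup_{(\psi_n)\text{ valid}}\ \inf_{h:\,h_T=d}\ \liminf_{n\to\infty}\mathrm E_{P_{n,h}}\psi_n .
$$

The tests may use knowledge of $d$, $\Sigma$ and the missingness probabilities. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Main results for nonmonotone missingness

Let $Z\sim N(0,\Sigma)$. Unless stated otherwise, expectations of functions of $y$ are taken at $y=Z$. A *score* is a vector $a=(a_1,\ldots,a_T)$ in which $a_k$ is a function of $y_{[k]}$ with mean zero and finite variance. One may regard $a_k$ as the value assigned to a subject with pattern $[k]$, the groups being compared through their average values. Scores form a Hilbert space under

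$$
\langle a,a'\rangle=\sum_{k=1}^Tp_k\mathrm E(a_ka_k').
$$

The likelihood score for the shift $h$ is $s(h)$, where $s_k(h)=h_{[k]}^\top\Sigma_k^{-1}y_{[k]}$ and $\Sigma_k$ is the leading $k\times k$ block of $\Sigma$. We call $a$ *calibrated* if $\langle a,s(h)\rangle=h_T$ for all $h$.

Let $\operatorname{osc}_jF$ be the essential supremum of $F$ over $y_j$ minus its essential infimum, with the other coordinates fixed. Given constants $\kappa_j>0$, define

$$
B(a)=\sum_{j\in J}\kappa_j\sum_{k>j}p_k\,\mathrm E\{\operatorname{osc}_j(a_k-a_j)\}\in[0,\infty].
$$

**Theorem 1.** *In the setting of Section 2.1, suppose that $\eta_j=\kappa_j/\sqrt n$ for $j\in J$. Then*

$$
\beta^*=\Phi\!\left(\frac{D}{\sqrt2}-z_\alpha\right),\qquad D=\sup_{a\text{ calibrated}}\frac{d-B(a)}{\|a\|}.
$$

The term $B(a)$ is the cost of giving every skipped outcome its least favorable value. Tests that do this with a bounded score approach $\beta^*$, and no other valid test guarantees more. Appendix A contains the proof.

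To make the loss explicit, let $A=[T]\setminus J$ be the set of visits that are never skipped. Put $M_0=0$, $M_t=\mathrm E(Z_T\mid Z_{A\cap[t]})$, and

$$
a^A_k=\sum_{t\le k}\frac{M_t-M_{t-1}}{\bar p_t},\qquad v_A=\sum_{t=1}^T\frac{\operatorname{Var}(M_t-M_{t-1})}{\bar p_t}.
$$

Then $2v_A/n$ is the usual asymptotic variance of the final-visit difference from MMRM fitted to the visits in $A$ only. Write $v=v_{[T]}$ for the corresponding quantity with all visits. For $j\le k$, let

$$
\gamma_{jk}=\frac{\operatorname{Cov}(Z_j,a_k^A)}{v_A},\qquad \bar\gamma_j=\frac{1}{\bar p_j}\sum_{k\ge j}p_k\gamma_{jk},\qquad \theta_{jk}=\bar\gamma_j-\gamma_{jk}.
$$

For $j\in J$, define the thresholds

$$
\kappa_j^+=\frac d{\sqrt{2\pi}}\max_{k>j}\frac{|\theta_{jk}|}{\operatorname{sd}(Z_j\mid Z_{[k]\setminus\{j\}})},\qquad
\kappa_j^-=\frac d{\sqrt{2\pi}}\max_{k>j}\frac{|\theta_{jk}|}{\operatorname{sd}(Z_j\mid Z_{[k]\cap A})}.
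$$

**Theorem 2.** *Under the conditions of Theorem 1, the following hold.*

*(a) If $0\le\lambda\le1$ and $\kappa_j\ge\lambda\kappa_j^+$ for all $j\in J$, then*

$$
\frac1{v_A}\le\frac{D^2}{d^2}\le\frac1{v_A}+(1-\lambda)^2\left(\frac1v-\frac1{v_A}\right).
$$

*(b) If $\kappa_j<\kappa_j^-$ for some $j\in J$, then $D^2/d^2>1/v_A$.*

*(c) Suppose that $J$ is a single visit, or that $Z$ is a Markov sequence and $J$ contains no two consecutive visits. Then $\beta^*=\Phi(d/\sqrt{2v_A}-z_\alpha)$ if and only if $\kappa_j\ge\kappa_j^+$ for all $j\in J$.*

The difference $1/v-1/v_A$ is the information that MMRM obtains from the visits in $J$. With $\lambda=1$, part (a) says that a valid test retains none of it. At half the thresholds, it retains at most one quarter. In contrast, $J=\emptyset$ gives $D=d/\sqrt v$, so validity costs nothing when the data are monotone.

**Corollary 3.** *In the setting of Section 2.1, suppose that $\sqrt n\,\eta_j\to\infty$ for all $j\in J$, as happens for fixed positive skipping probabilities. Then*

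$$
\beta^*=\Phi\big(d/\sqrt{2v_A}-z_\alpha\big).
$$

*Moreover, suppose that for some $0<v'<v_A$ the tests $\psi_n$ have limiting power at least $\Phi(h_T/\sqrt{2v'}-z_\alpha)$ at every $h$ with $h_T>0$. Then*

$$
\sup_{Q\in\mathcal N}\mathrm E_Q\psi_n\to1,
$$

*even if the supremum is restricted to $\mathbf Y\sim N(0,\Sigma)$ and $c_1=\cdots=c_T=1$.*

The second statement applies to MMRM, and to any modification of it, whenever it is asymptotically more efficient than MMRM on $A$. If $J=[T-1]$, then $v_A=\operatorname{Var}(Z_T)/p_T$, which corresponds to comparing the observed final outcomes alone.

The next result gives an additional assumption that removes the loss.

**Proposition 4.** *Under the conditions of Theorem 1, require validity only over those members of $\mathcal N$ for which (1) also holds with $\mathcal R_s\mathcal R_t$ in place of $\mathcal R_t$, with constants $c_{st}>0$, for all $s<t$. Then $\beta^*=\Phi(d/\sqrt{2v}-z_\alpha)$ for all values of the $\kappa_j$.*

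Theorem 2, Corollary 3 and Proposition 4 are proved in Appendix B.

### 2.3 Intuition and examples

Take two subjects with the same outcomes and with patterns $[k]$ and $[j-1]$, where $j<k$. Give them the patterns $[k]\setminus\{j\}$ and $[j]$ instead. Each visit is observed as often as before, so condition (1) is unaffected.

Now make this exchange for high values of $Y_j$ in one group and for low values in the other. The subjects who leave after visit $j$ will differ in $Y_j$ between groups, and MMRM will carry that difference forward to the final visit. The compensating differences lie in the patterns $[k]\setminus\{j\}$ and $[j-1]$, where $Y_j$ is missing. Moving a mean by order $n^{-1/2}$ takes only order $\sqrt n$ exchanges.

**Example 1: Two visits.**

Let $T=2$ and $J=\{1\}$, with unit variances and correlation $\rho$. Let $q=p_1/\bar p_1$ be the dropout probability between the visits. Then $v_A/v=1/(1-q\rho^2)$ and $\theta_{12}=-q\rho$. In terms of the standardized effect $\delta=d/\sqrt n$, the first visit adds nothing to the maximin limiting power exactly when

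$$
\eta_1\ge\frac{\delta\,q\,|\rho|}{\sqrt{2\pi(1-\rho^2)}}. \tag{2}
$$

The proof shows that, in this range, a least favorable first-visit effect is $\rho(1-q)\delta$. For $\rho>0$ this is an ordinary profile, with a benefit that grows over time.

**Example 2: A MAR treatment effect that cannot be detected.**

With group-specific MAR dropout, the same exchange can conceal an effect completely. Let $\ell$ be the standard logistic density. Choose $0<r<1$ and $0<2\varepsilon\le\min(r,1-r)$, and put $\delta=\tfrac12\log(1+\varepsilon/r)$.

In a first trial, the outcome densities of the two groups are

$$
f_1(y)=\ell(y_1)\ell(y_2-y_1),\qquad f_2(y)=f_1(y_1,y_2-\delta).
$$

In a second trial, both groups have density $f_1$. Define

$$
V_1=r,\qquad V_2=r\,\frac{\ell(y_1+\delta)}{\ell(y_1)},\qquad x=(V_2-\varepsilon)\frac{f_2}{f_1}-(r-\varepsilon).
$$

The control group is the same in both trials, and the pattern probabilities given $y$ are as follows.

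| | $\emptyset$ | $\{2\}$ | $\{1\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| First trial, group $g$ | $\varepsilon$ | $\varepsilon$ | $1-\varepsilon-V_g$ | $V_g-\varepsilon$ |
| Second trial, treatment | $\varepsilon+x$ | $\varepsilon-x$ | $1-\varepsilon-r-x$ | $r-\varepsilon+x$ |

Since $|(\log\ell)'|\le1$, both $V_2/r$ and $f_2/f_1$ lie in $[e^{-\delta},e^\delta]$. Hence $|V_2-r|\le\varepsilon$ and $|x|\le\varepsilon$, and all entries are nonnegative. The first trial is MAR with effect $\delta>0$. The second belongs to $\mathcal N$, because its visit-wise observation probabilities are $1-2\varepsilon$ and $r$ for all $y$ in both groups.

Using $V_2f_2=rf_1(y_1+\delta,y_2)$, we obtain

$$
\int xf_1\,dy_2=(V_2-r)\ell(y_1),\qquad \int xf_1\,dy_1=\varepsilon\int(f_1-f_2)\,dy_1 .
$$

Together with the definition of $x$, these identities show that the two trials have the same observed-data distribution. Every test of level $\alpha$ on $\mathcal N$ therefore has power at most $\alpha$ in the first trial, at every sample size.

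In the first trial, the limiting MMRM log-likelihood has three terms: for $Y_1$ when observed, for $Y_2$ given $Y_1$ among completers, and for $Y_2$ in pattern $\{2\}$. The true means and covariance maximize all three, and the first two determine them uniquely. Thus the MMRM estimator converges to $\delta$ in both trials, and the theorem of Maruo et al. fails without monotonicity, however small $\varepsilon$ is.

## 3 Numerical evaluation

**Design.** We evaluated the formulas of Theorem 2 for unit variances and a standardized final-visit effect of $0.3$. The values below are asymptotic approximations and were not obtained by simulation. The ratio $v_A/v$ is the factor by which the sample size must grow if the visits in $J$ cannot be used.

**Results.** For two visits, Example 1 gives the following values.

| Correlation $\rho$ | Dropout $q$ | $v_A/v$ | Threshold (2) |
|---|---|---|---|
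| 0.6 | 0.2 | 1.08 | 1.8% |
| 0.6 | 0.4 | 1.17 | 3.6% |
| 0.8 | 0.2 | 1.15 | 3.2% |
| 0.8 | 0.4 | 1.34 | 6.4% |

We also considered five visits with first-order autoregressive correlation $0.8$, $p_0=\cdots=p_4=0.08$, and $J=\{1,2,3,4\}$. Here $v_A/v=1.17$. Skipping probabilities of 3.2%, 4.4%, 6.0% and 1.9% at the four early visits are necessary for complete loss. Probabilities of 5.3%, 9.3%, 12.9% and 2.4% are sufficient. For comparison, 9.5% of the subjects in the three-visit trial used by Maruo et al. had an intermittent gap.

## 4 Discussion

We have determined the local maximin power of tests that are valid under the proportional observation condition, for normal alternatives with completely random missingness. With monotone data, it is the power of MMRM. A number of skipped measurements of order $\sqrt n$ can remove the whole contribution of a visit. Because the bound covers all tests, a different variance estimator, weighting scheme or resampling method cannot avoid it.

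These findings are compatible with the favorable simulations of Maruo et al., which examined particular mechanisms. Our bound concerns everything that condition (1) permits. Example 2 is related to the result of Molenberghs et al. (2008) that an MNAR model has a MAR counterpart with equal fit. What it adds is that the counterpart of a null distribution satisfying (1) can have a nonzero treatment effect.

The least favorable mechanisms let the dependence between attendance at different visits, given the outcomes, differ between groups. An investigator may consider this implausible. That judgment goes beyond (1), and Proposition 4 gives one way to state it as an assumption.

The results have limitations. First, they concern two equal groups without covariates. Second, the tests that approach the bound in Theorem 1 are tuned to the reference distribution. They establish sharpness and are not proposed for routine use. Third, Theorem 1 is exact for every $J$, but outside the cases in Theorem 2(c) the explicit necessary and sufficient thresholds may differ. Finally, a test aimed at one prespecified profile of early effects can have greater power against that profile.

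In conclusion, once visits are skipped often enough, proportional observation at single visits does not justify the extra power that MMRM obtains from them. One must either give up that power or assume more about how visits are missed jointly.

## Appendix A. Proof of Theorem 1

In $\pm$ and $\mp$, the upper sign refers to the treatment group. For a score $a$, put $a_0=0$ and $b_t=a_t-a_{t-1}$. For $t\le k$, we have $\operatorname{Cov}\{Z_t,s_k(h)\}=h_t$ and $\mathrm E\{s_k(h)\mid Z_{[t]}\}=s_t(h)$. Hence

$$
\langle a,s(h)\rangle=\sum_t\bar p_t\,\mathrm E\{b_ts_t(h)\}. \tag{3}
$$

We also use the identity, for centered jointly normal $U$ and $V$,

$$
\mathrm E\{\operatorname{sign}(U)V\}=\sqrt{2/\pi}\,\operatorname{Cov}(U,V)/\operatorname{sd}(U). \tag{4}
$$

Let $\mathrm E_{jk}$ denote conditional expectation given $Z_{[k]\setminus\{j\}}$. Let $\mathcal W$ be the convex set of families $w=(w_{jk})_{j<k}$ of bounded functions $w_{jk}(y_{[k]})$ such that $w_{jk}=0$ for $j\notin J$, and

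$$
\mathrm E_{jk}w_{jk}=0,\qquad \mathrm E_{jk}|w_{jk}|\le2\kappa_j\qquad(j\in J).
$$

Define the score $\Lambda w$ by

$$
(\Lambda w)_t=\sum_{j<t}w_{jt}-\sum_{k>t}\frac{p_k}{p_t}\mathrm E(w_{tk}\mid Z_{[t]}),
$$

so that

$$
\langle a,\Lambda w\rangle=\sum_{j<k}p_k\mathrm E\{(a_k-a_j)w_{jk}\}. \tag{5}
$$

We first express $D$ as a distance.

**Lemma 5.** $D=\inf\{\|s(h)-\Lambda w\|:h_T=d,\ w\in\mathcal W\}$.

*Proof.* We claim that $\sup_{w\in\mathcal W}\langle a,\Lambda w\rangle=B(a)$ for every score $a$. By (5), each pair $(j,k)$ can be treated separately. Put $F=a_k-a_j$. The positive and negative parts of $w_{jk}$ have equal conditional means, at most $\kappa_j$. Thus $\mathrm E_{jk}(Fw_{jk})\le\kappa_j\operatorname{osc}_jF$.

Conversely, for $0<u<1/2$, let $q_u$ be the conditional $u$-quantile of $F$. Let $I_+$ and $I_-$ be the indicators of $\{F\ge q_{1-u}\}$ and $\{F\le q_u\}$. Then

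$$
w_{jk}=\kappa_j\left(\frac{I_+}{\mathrm E_{jk}I_+}-\frac{I_-}{\mathrm E_{jk}I_-}\right)
$$

is bounded by $\kappa_j/u$, satisfies the constraints, and has $\mathrm E_{jk}(Fw_{jk})\ge\kappa_j(q_{1-u}-q_u)$. Monotone convergence as $u\downarrow0$ proves the claim.

For calibrated $a$, $h_T=d$ and $w\in\mathcal W$, it follows that

$$
d-B(a)\le\langle a,s(h)-\Lambda w\rangle\le\|a\|\,\|s(h)-\Lambda w\|.
$$

So $D$ is at most the infimum. Also $D>0$, because $(0,\ldots,0,y_T/p_T)$ is calibrated and has $B=0$.

Now let $a$ be the element of least norm in the closure of the convex set $\{s(h)-\Lambda w:h_T=d,\ w\in\mathcal W\}$. Then $\langle a,s(h)-\Lambda w\rangle\ge\|a\|^2>0$ throughout this set. Since $h_1,\ldots,h_{T-1}$ are unrestricted, $\langle a,s(h)\rangle=ch_T$ for some constant $c$. The claim gives $cd-B(a)\ge\|a\|^2$. Hence $c>0$, the score $a/c$ is calibrated, and $D\ge\{cd-B(a)\}/\|a\|\ge\|a\|$. ∎

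Each $w\in\mathcal W$ yields distributions that satisfy the null conditions exactly.

**Proposition 6.** *For $w\in\mathcal W$ and all large $n$, there is $Q_n\in\mathcal N$, with $\mathbf Y\sim N(0,\Sigma)$ and all $c_t=1$, having the following property for every $h$. If, along a subsequence, the rejection probabilities of some tests converge to $\alpha'$ under $Q_n$ and to $\beta'$ under $P_{n,h}$, then*

$$
\beta'\le\Phi\big\{\Phi^{-1}(\alpha')+\|s(h)-\Lambda w\|/\sqrt2\big\}.
$$

*Proof.* Let $\pi_n(S)$ be the probability of pattern $S$ under $P_{n,h}$. For $j\in J$ and $k>j$,

$$
\pi_n([k]\setminus\{j\})=p_k\kappa_j/\sqrt n+O(n^{-1}).
$$

Other nonmonotone patterns have probability $O(n^{-1})$, and $\pi_n([k])=p_k+O(n^{-1/2})$. Put

$$
x_{jk}=\pi_n([k]\setminus\{j\})\frac{w_{jk}}{2\kappa_j},\qquad x'_{jk}=|x_{jk}|-\mathrm E_{jk}|x_{jk}|.
$$

Under $Q_n$, let $\mathbf Y\sim N(0,\Sigma)$ in both groups. Define the pattern probabilities given $\mathbf Y=y$ by starting from $\pi_n$ and adding the following terms for every $j\in J$ and $k>j$.

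| Pattern | $[k]$ | $[j]$ | $[k]\setminus\{j\}$ | $[j-1]$ |
|---|---|---|---|---|
| Added term | $\pm x_{jk}$ | $\mp x_{jk}$ | $\mp x_{jk}+x'_{jk}$ | $\pm x_{jk}-x'_{jk}$ |

The four terms sum to zero. The probability of $[k]\setminus\{j\}$ stays nonnegative because $|x_{jk}|\mp x_{jk}\ge0$ and $\mathrm E_{jk}|x_{jk}|\le\pi_n([k]\setminus\{j\})$. The altered monotone patterns have positive limiting probabilities and receive terms that are uniformly $O(n^{-1/2})$. So $Q_n$ is well defined for large $n$.

The four terms change $\Pr(\mathcal R_t=1\mid y,G)$ by $x'_{jk}$ if $j<t\le k$, and by zero otherwise. This does not depend on the group. Hence (1) holds with $c_t=1$.

To obtain the observed-data density on a pattern, we condition the added terms on its observed coordinates. The last two terms in the table then vanish, since $\mathrm E_{jk}x_{jk}=\mathrm E_{jk}x'_{jk}=0$. The likelihood ratio of $Q_n$ to $P_{n,0}$ for one subject is therefore

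$$
1\pm\frac{(\Lambda w)_k}{2\sqrt n}+O(n^{-1})\quad\text{on pattern }[k],\ k\ge1,
$$

and $1$ on all other patterns. The remainder is uniform and has mean zero.

Let $\Xi_n(a)$ be the sum of $\pm a_k(\mathbf Y)/(2\sqrt n)$ over all subjects with monotone patterns $[k]$. Under $P_{n,0}$, these sums are jointly asymptotically centered normal with covariances $\langle a,a'\rangle/2$. Taylor expansion and the form of the normal density give

$$
\log\frac{dQ_n}{dP_{n,0}}=\Xi_n(\Lambda w)-\frac{\|\Lambda w\|^2}4+o_p(1),\qquad
\log\frac{dP_{n,h}}{dP_{n,0}}=\Xi_n(s(h))-\frac{\|s(h)\|^2}4+o_p(1).
$$

In the second expansion, subjects with nonmonotone patterns contribute a term with mean and variance $O(n^{-1/2})$.

By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $\Xi_n(a)$ converges under $Q_n$ to $N(\langle a,\Lambda w\rangle/2,\|a\|^2/2)$. Thus $\log(dP_{n,h}/dQ_n)$ converges under $Q_n$ to $N(-\Delta^2/2,\Delta^2)$, where $\Delta=\|s(h)-\Lambda w\|/\sqrt2$. In the same way, it converges under $P_{n,h}$ to $N(\Delta^2/2,\Delta^2)$. The Neyman–Pearson lemma gives the bound. ∎

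Lemma 5 and Proposition 6 show that $\beta^*\le\Phi(D/\sqrt2-z_\alpha)$. For the reverse inequality, we first reduce to bounded scores.

**Lemma 7.** *The supremum defining $D$ may be restricted to bounded calibrated scores.*

*Proof.* Let $a$ be calibrated with $B(a)<\infty$. For $j\in J$ and $t>j$, the identity $b_t=(a_t-a_j)-(a_{t-1}-a_j)$ shows that $\operatorname{osc}_jb_t$ is integrable. Clip each $b_t$ to $[-m,m]$, center it, and let $a^m$ be the score with these increments. Then $\|a^m-a\|\to0$.

Clipping does not increase oscillation, so

$$
\operatorname{osc}_j(a_k^m-a_j^m)\le\sum_{j<t\le k}\operatorname{osc}_jb_t .
$$

For almost every value of the other coordinates, these $b_t$ are essentially bounded in $y_j$. The left side then equals $\operatorname{osc}_j(a_k-a_j)$ for large $m$. Dominated convergence gives $B(a^m)\to B(a)$.

To restore calibration, define bounded scores $\xi^{(t)}$ by $\xi^{(t)}_k=\operatorname{sign}(y_t)\,1(k\ge t)$. The difference $\xi_k^{(t)}-\xi_j^{(t)}$, $k>j$, never depends on $y_j$. Adding multiples of these scores therefore leaves $B$ unchanged. By (4),

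$$
\langle\xi^{(t)},s(h)\rangle=\sqrt{2/\pi}\,\bar p_th_t/\operatorname{sd}(Z_t).
$$

Hence $a^m$ becomes calibrated after adding a linear combination of the $\xi^{(t)}$ whose coefficients tend to zero. ∎

**Proposition 8.** *For every bounded calibrated score $a$, there is a valid sequence of tests whose power at every $h$ with $h_T=d$ converges to*

$$
\Phi\left\{\frac{d-B(a)}{\sqrt2\,\|a\|}-z_\alpha\right\}.
$$

*Proof.* Let $n_{gt}$ be the number of subjects in group $g$ with $\mathcal R_t=1$, and let $\bar b_{gt}$ be their average of $b_t(\mathbf Y)$. Put

$$
W=\sqrt n\sum_t\bar p_t(\bar b_{2t}-\bar b_{1t}).
$$

This involves missing outcomes only for subjects with nonmonotone patterns. Let $W^-$ be its essential infimum over the missing outcomes, which is a function of the observed data. Whenever $\mathbf Y$ has a density, Fubini's theorem gives $W^-\le W$ almost surely.

Let $\Gamma_n$ be the event that, in each group, both of the following hold:

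1. At most $n^{3/4}$ subjects have nonmonotone patterns.
2. The sums of $\mathcal R_t$, $\mathcal R_tb_t$ and $(\sum_t\mathcal R_tb_t)^2$ over the other subjects, divided by $n$, are within $n^{-1/4}$ of $\bar p_t$, $0$ and $\|a\|^2$, respectively, for all $t$.

The test rejects when $\Gamma_n$ occurs and $W^->\sqrt2\,\|a\|z_\alpha$.

*Validity.* Take any sequence $Q_n\in\mathcal N$. It suffices to consider subsequences on which $Q_n(\Gamma_n)$ is bounded away from zero. All variables defining $\Gamma_n$ are bounded. By Chebyshev's inequality, in each group the probability of a nonmonotone pattern must then tend to zero, and

$$
\mathrm E_{Q_n}\mathcal R_t\to\bar p_t,\qquad \mathrm E_{Q_n}(\mathcal R_tb_t)\to0,\qquad \mathrm E_{Q_n}\Big(\sum_t\mathcal R_tb_t\Big)^2\to\|a\|^2 .
$$

Since $Q_n\in\mathcal N$, the mean $m_t=\mathrm E_{Q_n}(b_t\mid\mathcal R_t=1)$ is exactly the same in both groups, and $m_t\to0$. Therefore

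$$
W=\sum_g\pm\sum_t\frac{n\bar p_t}{n_{gt}}\ \frac1{\sqrt n}\sum_{i\text{ in group }g}\mathcal R_{it}\{b_t(\mathbf Y_i)-m_t\}.
$$

The summands are bounded and centered, and $n\bar p_t/n_{gt}\to1$ in probability. The Lindeberg theorem gives $W\to N(0,2\|a\|^2)$ in distribution. As $W^-\le W$, the upper limit of the rejection probability is at most $\alpha$.

*Power.* Under $P_{n,h}$, the averages in condition 2 are within $O_p(n^{-1/2})$ of their targets, and $O_p(\sqrt n)$ subjects have nonmonotone patterns. Hence $\Pr(\Gamma_n)\to1$. The group means of $b_t$ are

$$
\pm\mathrm E\{b_ts_t(h)\}/(2\sqrt n)+O(n^{-1}).
$$

By (3) and the same central limit argument, $W\to N(d,2\|a\|^2)$ in distribution.

A subject with pattern $[k]\setminus\{j\}$ contributes

$$
\pm n^{-1/2}\{a_{j-1}+F+o_p(1)\},\qquad F=a_k-a_j,
$$

to $W$, uniformly in the outcomes. Up to $o_p(n^{-1/2})$, its contribution to $W-W^-$ is $n^{-1/2}(F-\operatorname{ess\,inf}_{y_j}F)$ in the treatment group and $n^{-1/2}(\operatorname{ess\,sup}_{y_j}F-F)$ in the control group. Each group has $\sqrt n\{p_k\kappa_j+o_p(1)\}$ such subjects. The remaining nonmonotone patterns contain $O_p(1)$ subjects. The law of large numbers gives $W-W^-\to B(a)$ in probability, which yields the stated power. ∎

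Lemma 7 and Proposition 8 give $\beta^*\ge\Phi(D/\sqrt2-z_\alpha)$. This completes the proof of Theorem 1.

## Appendix B. Proofs of the remaining results

We begin with an explicit least favorable pair. For $j\le k$, let $u_{jk}$ be the $j$th component of $\Sigma_k^{-1}Z_{[k]}$. It is centered normal, independent of $Z_{[k]\setminus\{j\}}$, and has standard deviation $1/\operatorname{sd}(Z_j\mid Z_{[k]\setminus\{j\}})$. Also $\mathrm E(u_{jk}\mid Z_{[j]})=u_{jj}$. Define

$$
h^A_j=d\,\bar\gamma_j,\qquad w^A_{jk}=d\,\theta_{jk}u_{jk}\quad(j<k).
$$

The definition of $\Lambda$ and identity (5) extend to this square-integrable family.

**Lemma 9.** *The score $a^A$ is calibrated, with $\|a^A\|^2=v_A$ and $B(a^A)=0$. Moreover, $h_T^A=d$, $w^A_{jk}=0$ for $j\in A$, and*

$$
s(h^A)-\Lambda w^A=(d/v_A)\,a^A. \tag{6}
$$

*Proof.* By (3),

$$
\langle a^A,s(h)\rangle=\sum_t\mathrm E\{(M_t-M_{t-1})s_T(h)\}=\mathrm E\{Z_Ts_T(h)\}=h_T.
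$$

Orthogonality of the increments of $M$ gives $\|a^A\|^2=v_A$ and $\gamma_{TT}=1$, so $h_T^A=d$. The score does not involve $y_j$ for $j\in J$, so $B(a^A)=0$. For $j\in A$, the variable $Z_j$ is uncorrelated with $M_t-M_{t-1}$ for $t>j$. Thus $\gamma_{jk}$ is constant in $k$, and $\theta_{jk}=0$.

Every linear function $U$ of $Z_{[k]}$ equals $\sum_{j\le k}\operatorname{Cov}(Z_j,U)u_{jk}$. Hence

$$
s_t(h^A)-(d/v_A)a_t^A=d\sum_{j\le t}\theta_{jt}u_{jt}.
$$

Since $\sum_{k\ge t}p_k\theta_{tk}=0$, the right side equals $(\Lambda w^A)_t$. ∎

**Proof of Theorem 2.** (a) Taking $a=a^A$ in Theorem 1 gives the lower bound.

For the upper bound, note that $\mathrm E_{jk}|\lambda w^A_{jk}|\le2\lambda\kappa_j^+\le2\kappa_j$ for $j\in J$. Clipping $\lambda w^A$ to $[-m,m]$ preserves its zero conditional means by symmetry. This gives elements of $\mathcal W$ that converge to $\lambda w^A$ in mean square.

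Lemma 9 with $[T]$ in place of $A$ gives $s(h^{[T]})=(d/v)a^{[T]}$. Because $a^A$ is calibrated, it follows that $\langle a^A,a^{[T]}\rangle=v$. Apply Lemma 5 with $h=\lambda h^A+(1-\lambda)h^{[T]}$ and the clipped families. By (6),

$$
\frac{D^2}{d^2}\le\left\|\frac{\lambda a^A}{v_A}+\frac{(1-\lambda)a^{[T]}}v\right\|^2=\frac{\lambda^2+2\lambda(1-\lambda)}{v_A}+\frac{(1-\lambda)^2}v ,
$$

which is the asserted bound.

(b) Choose $k>j$ attaining the maximum in $\kappa_j^-$, and put $U=Z_j-\mathrm E(Z_j\mid Z_{[k]\cap A})$. Start with the score whose $k$th component is $\operatorname{sign}(\theta_{jk}U)$ and whose other components vanish. Add a combination of the scores $\xi^{(t)}$ from Lemma 7 to obtain a score $\zeta$ orthogonal to every $s(h)$.

Among pairs $j'\in J$, $k'>j'$, the difference $\zeta_{k'}-\zeta_{j'}$ depends on $y_{j'}$ only when $(j',k')=(j,k)$. Hence $B(\zeta)=2p_k\kappa_j$. By (4), (5) and $\operatorname{Cov}(U,u_{jk})=1$,

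$$
\langle\zeta,\Lambda w^A\rangle=p_k\,d\,|\theta_{jk}|\sqrt{2/\pi}\big/\operatorname{sd}(U)=2p_k\kappa_j^- .
$$

Taking the inner product of (6) with $\zeta$ gives $\langle a^A,\zeta\rangle=-2p_k\kappa_j^-v_A/d$. The score $a^A+\varepsilon\zeta$ is calibrated, and as $\varepsilon\downarrow0$,

$$
\frac{d-B(a^A+\varepsilon\zeta)}{\|a^A+\varepsilon\zeta\|}=\frac{d+2\varepsilon p_k(\kappa_j^--\kappa_j)}{\sqrt{v_A}}+O(\varepsilon^2).
$$

This exceeds $d/\sqrt{v_A}$ for small $\varepsilon>0$.

(c) If $J=\{j\}$, then $[k]\cap A=[k]\setminus\{j\}$. In the Markov case, $[k]\cap A$ contains the neighbors of $j$ for every $k>j$. In both cases $\kappa_j^-=\kappa_j^+$, so the result follows from (a) and (b). ∎

**Proof of Corollary 3.** Choose constants $\kappa_j>\kappa_j^+$. For large $n$ we have $\eta_j\ge\kappa_j/\sqrt n$. Data with skipping probabilities $\kappa_j/\sqrt n$ can then be turned into data with probabilities $\eta_j$ by further independent deletions. These deletions multiply both sides of (1) by the same constant. They therefore map $\mathcal N$ into itself and preserve the $c_t$ and the distribution of $\mathbf Y$.

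Let $\psi_n'$ be the randomized test that makes these deletions and applies $\psi_n$. It has the same power in the setting of Theorem 1 as $\psi_n$ has in the present setting, and it is valid if $\psi_n$ is. Theorems 1 and 2(a) give $\beta^*\le\Phi(d/\sqrt{2v_A}-z_\alpha)$.

For the reverse inequality, discard the visits in $J$. The null conditions are inherited by the remaining visits, none of which is skipped. Theorems 1 and 2(a), applied to those visits, give the same value.

Finally, suppose that $\psi_n$ has the stated power. For any $d>0$, choose the $\kappa_j$ as above. Lemma 5 provides $h$ and $w$ with $h_T=d$ and $\|s(h)-\Lambda w\|\le d/\sqrt{v_A}+1$. Proposition 6, applied to $\psi_n'$, gives

$$
\liminf_{n\to\infty}\sup_Q\mathrm E_Q\psi_n\ge\Phi\left(\frac d{\sqrt{2v'}}-\frac d{\sqrt{2v_A}}-\frac1{\sqrt2}-z_\alpha\right),
$$

where $Q$ ranges over the restricted class in the statement. Let $d\to\infty$. ∎

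**Proof of Proposition 4.** The distribution $P_{n,0}$ satisfies the pairwise condition, and it is the $Q_n$ of Proposition 6 for $w=0$. Taking $h=h^{[T]}$, for which $\|s(h)\|=d/\sqrt v$, gives the upper bound.

The increments of $a^{[T]}$ are linear in $y$. Clip each coordinate to $[-m,m]$ and restore calibration with the scores $\xi^{(t)}$. This yields bounded calibrated scores $a$ with $\|a\|^2\to v$ as $m\to\infty$. Their increments have the form $b_t=\sum_{s\le t}b_{ts}(y_s)$, with each $b_{ts}$ bounded and centered.

In the statistic $W$ of Proposition 8, average each $b_{ts}$ over the subjects with $\mathcal R_s\mathcal R_t=1$. Add the variables $\mathcal R_tb_{ts}$, with target zero, to condition 2 of $\Gamma_n$. The new statistic uses observed values only, and under the pairwise condition the two groups have the same mean of $b_{ts}$ given $\mathcal R_s\mathcal R_t=1$.

In both parts of the proof of Proposition 8, the probability of a nonmonotone pattern tends to zero, so $\Pr(\mathcal R_s\mathcal R_t\ne\mathcal R_t)\to0$ for $s\le t$. The central limit arguments therefore apply with $\mathcal R_s\mathcal R_t$ in place of $\mathcal R_t$ and give the same limits, now with $W^-=W$. The resulting test is valid over the smaller null class and has limiting power $\Phi\{d/(\sqrt2\|a\|)-z_\alpha\}$. Let $m\to\infty$. ∎
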